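# Second-order optimal multiple testing in regular parametric hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider $m$ hypotheses generated by a stationary two-state hidden Markov model. The model is parametric, smooth and identifiable, with a compact parameter set and non-singular Fisher information. The regret of a procedure is the excess of its false non-discovery rate FNR over the least FNR that an oracle knowing the parameter can reach, at the same $m$ and under the same bound on the false discovery rate FDR. We construct a randomized data-driven procedure, with non-explicit tuning sequences, that controls FDR throughout the model for every $m$ and whose regret tends to 0 at every parameter. Under non-degeneracy conditions its regret is $\{C_1+o(1)\}/m$ when the limiting problem has one optimal rejection fraction, and $\{C_2+o(1)\}/\sqrt m$ when it has two. The constants are explicit and are matched by lower bounds over all valid procedures. Both cases occur, with positive constants, in the normal shift model. For the local index of significance procedure of Sun and Cai, with maximum likelihood estimation and a regular cut-off, the known $o(1)$ comparison with its oracle version is sharpened to $O(1/m)$.

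*Keywords*: Compound decision problem; False discovery rate; Hidden Markov models; Minimax regret; Second-order efficiency

## 1. Introduction

When hypotheses are ordered in time or along a chromosome, the non-null cases often occur in runs, and a hidden Markov model (HMM) is a natural description. A testing procedure is judged by two error rates. FDR (Benjamini and Hochberg, 1995) is the expected proportion of null cases among the rejected hypotheses. FNR (Genovese and Wasserman, 2002) is the expected proportion of non-null cases among the others. In both, $0/0=0$.

Sun and Cai (2009) ranked the hypotheses by their posterior null probabilities, called local indices of significance. Their oracle procedure OR rejects as long as the running mean of these probabilities is at most $\alpha$. Their data-driven procedure LIS does the same with estimated parameters. Their theorem 6 states that
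$$\mathrm{FDR}_{\rm LIS}-\mathrm{FDR}_{\rm OR}\to0,\qquad \mathrm{FNR}_{\rm LIS}-\mathrm{FNR}_{\rm OR}\to0 .$$
Abraham *et al.* (2022) extended this first-order theory to nonparametric emission densities. Zhao and Sun (2023) obtained finite sample FDR control even if the working HMM is wrong, which is a stronger kind of validity than ours.

The optimality of OR, however, concerns the marginal error rates, which are ratios of expectations. Heller and Rosset (2021) showed that the best rule under a constraint on FDR itself has a cut-off depending on all the data. For independent hypotheses, Nie and Wu (2023) identified the limit of the least FNR as a greatest convex minorant, which may require randomization between two rules, and they attained it to within $o(1)$. They noted that optimal FDR control in an HMM was unknown.

Rates are known for some related problems with independent data. For plug-in clustering with error control, Marandon *et al.* (2022) obtained a remainder of the order of the square root of the estimation error. For selecting a fixed number of units under a parametric prior, Coey and Hung (2022) obtained regret of order $1/m$. We know of no published determination of the minimax regret against the best FDR oracle, even under independence.

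This paper determines that regret, with its constant, at the non-degenerate parameters of a regular parametric HMM.

(a) If the limiting problem has one optimal rejection fraction, ignorance of the parameter costs $C_1/m$, which corresponds to a bounded number of hypotheses. The bound is attained by letting the level of the step-up rule fluctuate with the data on the scale $m^{-1/2}$. Under a monotone likelihood ratio condition, LIS does not attain it.

(b) If there are two optimal fractions, the cost is $C_2/\sqrt m$. The oracle uses the data to choose between the two. A data-driven procedure can exploit only the part of this information that is uncorrelated with the score.

One procedure attains both bounds. It is also valid, and first-order optimal among all FDR procedures, at every parameter of the model. This answers the question of Nie and Wu for such models.

The Lagrangian formulation and the limiting problem are those of Heller and Rosset (2021) and Nie and Wu (2023). Comparison at second order goes back to Hodges and Lehmann (1970). We calibrate by the bootstrap in the manner of Beran (1987); Perrot-Dockès *et al.* (2021) and Marandon *et al.* (2022) have applied the bootstrap to plug-in posterior rules. Our lower bounds use the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

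Section 2 formulates the problem. Section 3 gives the procedures and the theorems, and Section 4 treats the normal shift model. Section 5 discusses limitations. The proofs are in Appendices A and B.

## 2. The FDR-constrained decision problem in a hidden Markov model

Let $(\theta_i)_{i\in\mathbb Z}$ be a stationary Markov chain on $\{0,1\}$ with transition probabilities $a_{jk}$ and stationary law $(\pi_0,\pi_1)$. State 0 is the null. Given the chain, the $X_i$ are independent with densities $f_{\theta_i}$ on an open interval $\mathcal X$. We observe $X_1,\dots,X_m$.

The model is indexed by an open set $O\subset\mathbb R^d$. The true parameter $\vartheta$ lies in a compact set $\Theta\subset O$, and $\eta$ denotes a generic parameter. Throughout, 'smooth' means infinitely differentiable.

*Assumption 1.* The $a_{jk}(\eta)$ lie in $(0,1)$, the $f_{j,\eta}$ are positive, and both are smooth in $\eta$. For every compact $K\subset O$ and every $k$, the functions $\log f_{j,\eta}$ and their $\eta$-derivatives up to order $k$ are bounded in modulus, for $\eta\in K$, by a function $H$ with $\int H^p\sup_{\eta\in K}f_{j,\eta}<\infty$ for $j=0,1$ and all $p\ge0$.

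Let $l_m$ be the log-likelihood and $\hat\vartheta$ a maximizer of it over $\Theta$. Let $S$ be the gradient at $\vartheta$ of $\log p_\eta(X_0\mid X_{-1},X_{-2},\dots)$, and let $\mathcal I=E(SS^{\rm T})$ be the Fisher information.

*Assumption 2.* Distinct points of $\Theta$ give distinct laws of $(X_i)$, and $\mathcal I$ is non-singular on $\Theta$.

Assumptions 1 and 2 are always in force. The next assumption is used only where it is mentioned.

*Assumption 3.* The $f_{j,\eta}(y)$ are smooth in $(\eta,y)$. The function $u_\eta=\log(f_{0,\eta}/f_{1,\eta})$ has a nowhere vanishing derivative and maps $\mathcal X$ onto $\mathbb R$.

Fix $\alpha\in(0,1)$. A rule $\delta\in\{0,1\}^m$ may use all the data and independent randomization. It is *valid* at $\vartheta$ if $\mathrm{FDR}_\vartheta(\delta)\le\alpha$. Define
$$\mathrm{FNR}^*_m(\vartheta)=\inf\{\mathrm{FNR}_\vartheta(\delta):\delta\text{ is valid at }\vartheta\},\qquad \mathrm{Reg}_m(\delta,\vartheta)=\mathrm{FNR}_\vartheta(\delta)-\mathrm{FNR}^*_m(\vartheta).$$

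### 2.1. The limiting problem

Put $\mathrm{LIS}_i(\eta)=P_\eta(\theta_i=0\mid X_1,\dots,X_m)$. Its stationary version is $T(\eta)=P_\eta(\theta_0=0\mid X_i,\ i\in\mathbb Z)$, and $T=T(\vartheta)$. Let
$$M(\vartheta,\eta,t)=E_\vartheta\{t-T(\eta)\}_+,\qquad V(\vartheta,\eta,x)=\max_{0\le t\le1}\{tx-M(\vartheta,\eta,t)\}.\tag{1}$$
Then $V(x)=V(\vartheta,\vartheta,x)$ is the integral over $[0,x]$ of the quantile function of $T$. Rejecting the most significant fraction $x$ of the hypotheses gives the limiting FDR and FNR
$$Q(x)=\frac{V(x)}x,\qquad \tilde Q(x)=1-\frac{V(1)-V(x)}{1-x},\qquad Q(0)=\tilde Q(1)=0 .$$
The limiting problem, over probability measures $\nu$ on $[0,1]$, is
$$F(\vartheta)=\inf\Big\{\int\tilde Q\,{\rm d}\nu:\int Q\,{\rm d}\nu\le\alpha\Big\}.\tag{2}$$
For a multiplier $\mu\ge0$ write $L=\tilde Q+\mu Q$ and $w(x)=1/(1-x)+\mu/x$. Since $Q(0)<\alpha$, Lagrange duality gives $F=\max_{\mu\ge0}(\inf L-\mu\alpha)$.

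### 2.2. Two regimes

A fraction $r\in(0,1)$ is *regular* if, for some cut-off $\lambda\in(0,1)$, the function $M$ is smooth near $(\vartheta,\vartheta,\lambda)$, with $\partial_tM=r$ and $g=\partial_t^2M>0$ at that point. Thus $g$ is the density of $T$ at $\lambda$. The function $V$ is then smooth near $(\vartheta,\vartheta,r)$, and $Q'(r)=\{\lambda-Q(r)\}/r>0>\tilde Q'(r)$.

A minimizer $r\in(0,1)$ of $L$ is *non-degenerate* if it is regular and $\kappa=L''(r)>0$. A minimizer at 0 or 1 is non-degenerate if $E_\eta\exp\{p|u_\eta(X_0)|\}$ is bounded near $\vartheta$ for every $p$. We define two subsets of the interior of $\Theta$.

(a) $\vartheta\in\mathcal R_1$ if, for some $\mu>0$, $L$ has exactly one minimizer $r$, this minimizer is non-degenerate and lies in $(0,1)$, and $Q(r)=\alpha$.

(b) $\vartheta\in\mathcal R_2$ if, for some $\mu>0$, $L$ has exactly two minimizers $r_1<r_2$, both are non-degenerate, and $\alpha_1<\alpha<\alpha_2$, where $\alpha_j=Q(r_j)$.

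*Proposition 1.* The sets $\mathcal R_1$ and $\mathcal R_2$ are open and disjoint. On each of them, $\mu$, the minimizers and their cut-offs are uniquely determined smooth functions of $\vartheta$.

### 2.3. The constants

For functions $Y$ and $Z$ of $(X_i)_{i\in\mathbb Z}$, let $Z_i$ be $Z$ shifted by $i$ sites, and put
$$\langle Y,Z\rangle=\sum_{i\in\mathbb Z}\operatorname{cov}(Y,Z_i),\qquad c_Y=\langle Y,S\rangle,\qquad Y^\perp=Y-c_Y^{\rm T}\mathcal I^{-1}S .$$
Write $\sigma^2(Y)=\langle Y,Y\rangle$ and $\sigma_\perp(Y)=\sigma(Y^\perp)$, so that $\sigma^2_\perp(Y)=\sigma^2(Y)-c_Y^{\rm T}\mathcal I^{-1}c_Y$.

On $\mathcal R_1$, with $w$ and $w'$ evaluated at $r$, define
$$Y=\frac T{(1-r)^2}+w'(\lambda-T)_++\frac wg\,I(T\le\lambda),\qquad A=Y-\frac{\kappa(\lambda-T)_+}{\lambda-\alpha},$$
$$\beta=c_Y-\kappa\nabla r(\vartheta),\qquad \Gamma=E\{\nabla^2T\,I(T\le\lambda)\}-\nabla^2_\eta V(\vartheta,\vartheta,r),$$
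$$C_1(\vartheta)=\frac w2\operatorname{tr}(\Gamma\mathcal I^{-1})+\frac{\beta^{\rm T}\mathcal I^{-1}\beta}{2\kappa}.\tag{3}$$
The first term is the cost of errors in the ranking. The second is the cost of errors in the number of rejections.

On $\mathcal R_2$ let $W^{(j)}=-T/(1-r_j)-w(r_j)(\lambda_j-T)_+$ if $0<r_j<1$, where $\lambda_j$ is the cut-off of $r_j$. Let $W^{(1)}=-T$ if $r_1=0$, and $W^{(2)}=\mu T$ if $r_2=1$. Put $W=W^{(2)}-W^{(1)}$ and $p=(\alpha-\alpha_1)/(\alpha_2-\alpha_1)$. With $\phi$ and $\Phi$ the standard normal density and distribution function, and $z_p=\Phi^{-1}(p)$, define
$$C_2(\vartheta)=\{\sigma(W)-\sigma_\perp(W)\}\,\phi(z_p).\tag{4}$$
This is positive exactly when $c_W\ne0$.

*Proposition 2.* Under assumption 3 the following hold.

(a) Every $r\in(0,1)$ is regular, and $\Gamma=g\operatorname{var}(\nabla T\mid T=\lambda)$.

(b) On $\mathcal R_1$, $\sigma_\perp(A)>0$.

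(c) If $a_{01}$ is a co-ordinate of $\eta$ on which $a_{10}$, $f_0$ and $f_1$ do not depend, then $C_1>0$ on $\mathcal R_1$.

## 3. Oracle and data-driven procedures

The *step-up rule* with parameter $\eta$ and level $a$ rejects the $k$ hypotheses with smallest $\mathrm{LIS}_i(\eta)$, where $k$ is the largest number for which the mean of these values is at most $a$. Procedures OR and LIS are the step-up rules at level $\alpha$ with $\eta=\vartheta$ and $\eta=\hat\vartheta$. When $0<k<m$, the *randomized* step-up rule rejects one more hypothesis, with the probability that makes the expected mean exactly $a$. Levels and probabilities are always truncated to $[0,1]$.

### 3.1. The best oracle procedure

Both $A$ and $W$ are explicit functions of $T$. We denote these functions by $A_\vartheta(t)$ and $W_\vartheta(t)$, $t\in\mathbb R$.

*Theorem 1.* Let assumptions 1 and 2 hold.

(a) For every $\vartheta\in\Theta$, $\mathrm{FNR}^*_m(\vartheta)\to F(\vartheta)$.

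(b) On $\mathcal R_1$, let $A_m=m^{-1}\sum_iA_\vartheta\{\mathrm{LIS}_i(\vartheta)\}$. The randomized step-up rule with parameter $\vartheta$ and level $\alpha+Q'(r)(A_m-EA_m)/\kappa-m^{-2}$ is valid at $\vartheta$ for large $m$ and has regret $o(1/m)$.

(c) On $\mathcal R_2$, $\mathrm{FNR}_m^*=F-\sigma(W)\phi(z_p)m^{-1/2}+o(m^{-1/2})$.

Parts (b) and (c) hold uniformly on compact subsets.

### 3.2. A data-driven procedure

Fix $s\in(0,\alpha)$ with $1/s$ an integer. For $\eta\in\mathcal R_1$, convolve $A_\eta$ with a smooth probability density supported on $[-s,s]$. For $\eta\in\mathcal R_2$, do the same with $W_\eta$. Subtract a constant so that the resulting function $G_\eta$ satisfies $E_\eta G_\eta\{T(\eta)\}=0$. Write
$$G=G_\vartheta(T),\qquad \varsigma^2=\sigma_\perp^2(G)+s^2,\qquad \hat G=m^{-1}\sum_iG_{\hat\vartheta}\{\mathrm{LIS}_i(\hat\vartheta)\}.$$
In the following steps all population quantities are evaluated at $\hat\vartheta$, and hypotheses are ranked by $\mathrm{LIS}_i(\hat\vartheta)$.

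*Step 1: a rule $\delta(a)$ with nominal level $a$.* If $\hat\vartheta\in\mathcal R_1$, use the randomized step-up rule at level $a+Q'(r)\hat G/\kappa$. If $\hat\vartheta\in\mathcal R_2$, draw a standard normal variable $N$ and reject $\lfloor mr_2\rfloor$ hypotheses if
$$\sqrt m\,\hat G+sN\le\varsigma\,\Phi^{-1}\{(a-\alpha_1)/(\alpha_2-\alpha_1)\},$$
and $\lfloor mr_1\rfloor$ hypotheses otherwise. In all other cases reject nothing.

*Step 2: calibration.* Let $\mathrm{bias}_m(\eta)=\mathrm{FDR}_\eta\{\delta(\alpha)\}-\alpha$. The rule $\delta^{\rm c}$ is $\delta(a)$ with
$$a=\alpha-\mathrm{bias}_m(\hat\vartheta)-sm^{-1/j}\qquad\text{when }\hat\vartheta\in\mathcal R_j .$$

*Step 3: a rule for the remaining parameters.* Solve problem (2) with $\alpha-s$ in place of $\alpha$ and with $\nu$ supported on $\{0,s,2s,\dots,1\}$. Call its value $F_s$. The rule $\delta^{\rm g}$ draws $x$ from the solution and rejects $\lfloor mx\rfloor$ hypotheses.

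*Step 4: combination.* Take a compact $K\subset\mathcal R_1\cup\mathcal R_2$, at distance $3d_K$ from the complement of that union. Put $\chi(\eta)=\min\{1,\operatorname{dist}(\eta,K)^6/d_K^6\}$, with $\chi=1$ if $K$ is empty. The rule $\delta^{K,s}$ uses $\delta^{\rm g}$ with probability $\chi(\hat\vartheta)$, and $\delta^{\rm c}$ otherwise.

Our procedure $\hat\delta$ equals $\delta^{K_k,s_k}$ for $m_k\le m<m_{k+1}$, and rejects nothing for $m<m_1$.

*Theorem 2.* Under assumptions 1 and 2 there are sequences $K_k$, $s_k$ and $m_k$, depending only on the model and $\alpha$, such that

(a) $\mathrm{FDR}_\vartheta(\hat\delta)\le\alpha$ for all $m$ and all $\vartheta\in\Theta$,

(b) $\mathrm{Reg}_m(\hat\delta,\vartheta)\to0$ for all $\vartheta\in\Theta$, and

(c) uniformly on compact subsets of the two regimes,
$$m\,\mathrm{Reg}_m(\hat\delta,\vartheta)\to C_1(\vartheta)\ \text{ on }\mathcal R_1,\qquad \sqrt m\,\mathrm{Reg}_m(\hat\delta,\vartheta)\to C_2(\vartheta)\ \text{ on }\mathcal R_2 .$$

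Neither constant can be improved.

*Theorem 3.* Let assumptions 1 and 2 hold and let $j\in\{1,2\}$. Let $q$ be a continuously differentiable probability density with compact support in $\mathcal R_j$ and $\int|\nabla q|^2/q<\infty$. If the rules $\delta_m$ do not depend on $\vartheta$ and are valid on the support of $q$, then
$$\liminf_{m\to\infty}\ m^{1/j}\int\mathrm{Reg}_m(\delta_m,\vartheta)\,q(\vartheta)\,{\rm d}\vartheta\ \ge\ \int C_j(\vartheta)\,q(\vartheta)\,{\rm d}\vartheta .$$
Consequently, for every closed ball $K\subset\mathcal R_j$ of positive radius,
$$m^{1/j}\inf_{\delta\text{ valid on }\Theta}\ \sup_{\vartheta\in K}\mathrm{Reg}_m(\delta,\vartheta)\to\max_KC_j .$$

### 3.3. Comparison with OR and LIS

*Theorem 4.* Let assumptions 1 and 2 hold, let $\vartheta$ be interior to $\Theta$, and suppose that $Q(r)=\alpha$ for a regular fraction $r$.

(a) Both $\mathrm{FDR}_{\rm OR}$ and $\mathrm{FDR}_{\rm LIS}$ equal $\alpha+O(1/m)$, and $\mathrm{FNR}_{\rm LIS}-\mathrm{FNR}_{\rm OR}=O(1/m)$.

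(b) If $\vartheta\in\mathcal R_1$, then
$$m\{\mathrm{Reg}_m+\mu(\mathrm{FDR}-\alpha)\}\to\begin{cases}\sigma^2(A)/(2\kappa)&\text{for OR},\\ C_1+\sigma_\perp^2(A)/(2\kappa)&\text{for LIS.}\end{cases}$$
The limits are unchanged if the step-up level is shifted by a statistic bounded by a constant multiple of $1/m$.

(c) If $\vartheta\in\mathcal R_2$, the regrets of OR and LIS have a common positive limit.

Part (a) gives a rate in theorem 6 of Sun and Cai (2009). Under assumption 3, part (b) and proposition 2 show that on $\mathcal R_1$ every valid recalibration of LIS of order $1/m$ has a strictly larger regret constant than $\hat\delta$.

## 4. The normal shift model

Let $f_0=N(0,1)$ and $f_1=N(\gamma,1)$, with $\eta=(a_{01},a_{10},\gamma)\in(0,1)^2\times(0,\infty)$. These are the emission laws in the first simulation study of Sun and Cai (2009). Assumptions 1 and 3, and the moment condition at the end points, are immediate.

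The means of $X_0$, $X_0^2$ and $X_0X_1$ are $\pi_1\gamma$, $1+\pi_1\gamma^2$ and $\pi_1a_{11}\gamma^2$, and $\eta$ is a smooth function of them. By lemma 2 in Appendix A, the non-singular Jacobian of these means is the long-run covariance of the three variables with $S$. Assumption 2 follows.

*The first regime occurs.* For $\mu=\pi_1/\pi_0$ we have $L(0)=L(1)=\pi_1$, whereas $L(\pi_1)\to0$ as $\gamma\to\infty$. Hence, for large $\gamma$ and an interval of multipliers, all minimizers of $L$ are interior and solve $-\tilde Q'/Q'=\mu$. By Sard's theorem they are non-degenerate for almost every such $\mu$. Because $Q$ is strictly increasing, the minimizer $r$ is unique wherever the concave function $\mu\mapsto\min L$ is differentiable. Then $\vartheta\in\mathcal R_1$ for $\alpha=Q(r)$, and $C_1>0$ by proposition 2.

*The second regime occurs.* Take independent states and small $\gamma$. Nie and Wu (2023), example 1, showed that $\tilde Q>\pi_1(1-Q/\pi_0)$ throughout $(0,1)$. So for every $\alpha<\pi_0$ we have $\vartheta\in\mathcal R_2$, with $r_1=0$, $r_2=1$ and $W=(1+\mu)T$. Hold the function $T$ fixed and vary $\pi_0$ among independent models. The derivative of $E(T)$ is $\int T(f_0-f_1)>0$, so $c_W\neq0$. By proposition 1 and continuity, $C_2>0$ on a neighbourhood of $\vartheta$, and this neighbourhood contains dependent chains.

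## 5. Discussion

Our results require more smoothness than those of Sun and Cai (2009), and validity is guaranteed only within the parametric model. The sample sizes $m_k$ come from a limiting argument. Theorem 2 therefore describes what is attainable, and we make no claim about power at a given $m$.

The second-order results exclude boundary parameters, degenerate minimizers, ties between three or more minimizers and the levels $\alpha=\alpha_j$. In those cases we prove only validity and first-order optimality of $\hat\delta$.

On $\mathcal R_2$ the false discovery proportion of $\hat\delta$ is near $\alpha_1$ or $\alpha_2$, not near $\alpha$. Heller and Rosset (2021) and Nie and Wu (2023) observed the same behaviour for optimal oracles and regarded it as a weakness of the FDR criterion. It does not arise on $\mathcal R_1$.

## Appendix A: Proofs of main results

Unless $\vartheta$ is said to be fixed, estimates are uniform over compact subsets of the parameter set in question. The constants $C$ and $\rho<1$ may change from line to line. Put $h=\hat\vartheta-\vartheta$.

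An event has *overwhelming probability* if its complement has probability $O(m^{-k})$ for every $k$. As in Erdős *et al.* (2013), we write $\xi\prec a_m$, or $\xi=O_\prec(a_m)$, if for every $\varepsilon>0$ we have $|\xi|\le m^\varepsilon a_m$ with overwhelming probability. Whenever we integrate such a remainder, it has polynomially bounded moments, so its $L^p$-norm is $O(m^\varepsilon a_m)$.

A variable $Z$ with all moments is *localized* if there are functions $Z^{[n]}$ of $X_{-n},\dots,X_n$ with $\|Z-Z^{[n]}\|_p\le C_p\rho_p^n$ for every $p$. Put
$$\bar Z=m^{-1}\sum_{i=1}^m(Z_i-EZ).$$
A *linear term* is such an average, with $Z$ depending continuously on $\vartheta$ in every $L^p$. A *quadratic term* is a finite sum of products of two linear terms. A sequence of functions of $\vartheta$ is *stable* if it converges locally uniformly to a continuous limit.

Let $M_m(\eta,t)=m^{-1}\sum_i\{t-\mathrm{LIS}_i(\eta)\}_+$ and define $V_m(\eta,x)$ from it as in (1). Thus $mV_m(\eta,k/m)$ is the sum of the $k$ smallest $\mathrm{LIS}_i(\eta)$. Let $mD_m(\eta,k/m)$ be the sum of $\nabla\mathrm{LIS}_i(\eta)$ over the same indices. Define $L_m(\eta,x)$ from $V_m$, and $L(\vartheta,\eta,x)$ from $V(\vartheta,\eta,\cdot)$, in the way that $L$ is defined from $V$. Their multiplier is $\mu(\eta)$ unless another is specified.

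For a rule $\delta$ that rejects a fraction $x$, let $\Pi_\eta(\delta)$ be the mean of $\mathrm{LIS}_i(\eta)$ over the rejected indices. Let $\Lambda_\eta(\delta)$ be $\mu(\eta)\Pi_\eta(\delta)$ plus the mean of $1-\mathrm{LIS}_i(\eta)$ over the other indices. Empty means are 0. Then $E\Pi_\vartheta=\mathrm{FDR}$ and $E\Lambda_\vartheta=\mathrm{FNR}+\mu\,\mathrm{FDR}$. Moreover,
$$\Lambda_\eta(\delta)=L_m(\eta,x)+w(x)e_\eta(\delta),\qquad e_\eta(\delta)=m^{-1}\sum_i\delta_i\mathrm{LIS}_i(\eta)-V_m(\eta,x)\ge0,\tag{5}$$
where the term $we_\eta$ is absent for $x\in\{0,1\}$. The *excess* of $\delta$ is
$$\mathcal E_\eta(\delta)=\Lambda_\eta(\delta)-\min_xL_m(\eta,x)\ge0 .$$

The following five lemmas are proved in Appendix B.

*Lemma 1.* The variables $T(\eta)$ and $\log p_\eta(X_0\mid X_{-1},\dots)$ and all their $\eta$-derivatives are localized. Their shifts to site $i$ differ from the versions based on $X_1,\dots,X_m$ by $O(\rho^{\min(i,m-i)})$ in $L^p$. Both statements hold with a supremum over a compact set of $\eta$ inside the norm.

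*Lemma 2.* Localized variables have the following properties.

(a) We have $\|\bar Z\|_p=O(m^{-1/2})$, and the $\sqrt m\bar Z$ are jointly asymptotically normal with covariances $\langle\cdot,\cdot\rangle$. Cumulants of order 2 and 3 of shifts decay exponentially in the diameter of the index set. In particular, $m$ times the mean of a quadratic term is stable.

(b) We have $\nabla_\vartheta E_\vartheta Z=c_Z$. If $Z(z)$ and $Z'(z)$ are smooth in a parameter $z$ with localized derivatives, then $E_\vartheta Z(z)$ and $\langle Z(z),Z'(z)\rangle$ are smooth in $(\vartheta,z)$.

(c) If $Z(z)$ is uniformly localized on a compact set, and is Lipschitz in $z$ with a constant having all moments, then $\sup_z|\bar Z(z)|\prec m^{-1/2}$. In particular,
$$\sup_{\eta\in\Theta,\,x}|V_m(\eta,x)-V(\vartheta,\eta,x)|\le\sup_{\eta\in\Theta,\,0\le t\le1}|M_m(\eta,t)-M(\vartheta,\eta,t)|\prec m^{-1/2}.$$

*Lemma 3.* For every $\varepsilon>0$, $|h|\le\varepsilon$ with overwhelming probability, uniformly on $\Theta$. In the interior of $\Theta$,
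$$h=m^{-1}\mathcal I^{-1}\nabla l_m(\vartheta)+(\text{quadratic term})+O_\prec(m^{-3/2})=\mathcal I^{-1}\bar S+O_\prec(m^{-1}),$$
and $mE(h)$ is stable.

*Lemma 4.* Let $r$ be regular. Then $I\{T(\eta)\le t\}$ is uniformly localized near $(\vartheta,\lambda)$, and $\partial_xV_m-\partial_xV\prec m^{-1/2}$ uniformly on a fixed neighbourhood of $(\vartheta,r)$. The fraction of indices with $|\mathrm{LIS}_i(\vartheta)-\lambda|\le m^{-1/4}$ is $O_\prec(m^{-1/4})$. Uniformly for $|\eta-\vartheta|+|x-r|\prec m^{-1/2}$, and up to $O_\prec(m^{-3/4})$,
$$V_m=V-\overline{(\lambda-T)_+},\qquad \partial_xV_m=\partial_xV-\overline{I(T\le\lambda)}/g,\qquad D_m=\nabla_\eta V+\bar Z.\tag{6}$$
Here $V=V(\vartheta,\eta,x)$, and $\bar Z$ is a linear term not depending on $(\eta,x)$. If $\delta$ rejects the fraction $x=r+O_\prec(m^{-1/2})$ with smallest $\mathrm{LIS}_i(\hat\vartheta)$, then
$$x\{\Pi_\vartheta(\delta)-\Pi_{\hat\vartheta}(\delta)\}=-h^{\rm T}D_m(\hat\vartheta,x)+\tfrac12h^{\rm T}E\{\nabla^2T\,I(T\le\lambda)\}h+O_\prec(m^{-5/4}),\tag{7}$$
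$$e_\vartheta(\delta)=\tfrac12h^{\rm T}\Gamma h+O_\prec(m^{-5/4}).\tag{8}$$

*Lemma 5.* For fixed $\vartheta\in\Theta$ and $\mu\ge0$, $\min_xL_m(\vartheta,x)\to\min L$ in probability. On $\mathcal R_1\cup\mathcal R_2$ the following statements hold with overwhelming probability, also when the multiplier is changed by $O(m^{-1/2})$.

(a) For $\eta\in\{\vartheta,\hat\vartheta\}$, $L_m(\eta,\cdot)$ exceeds $\min L$ by a positive constant outside any fixed neighbourhood of the minimizers of $L$.

(b) If an end point minimizes $L$, then it minimizes $L_m(\vartheta,\cdot)$ over a fixed neighbourhood of that end point.

### A.1. Expansions for step-up rules

Let $r$ be regular with $Q(r)=\alpha$. Let $\delta$ be a step-up rule, randomized or not, with parameter $\hat\vartheta$ and random level $\hat\alpha=\alpha+O_\prec(m^{-1/2})$. Everything below also applies to the parameter $\vartheta$, with $h=0$.

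*The number of rejections.* The running mean $V_m/x$ is non-decreasing and $Q'(r)>0$. By lemma 2(c), the rejected fraction satisfies $x-r\prec m^{-1/2}$. Also $V_m(\hat\vartheta,x)=\hat\alpha x+O_\prec(1/m)$. Inserting (6) gives
$$(\lambda-\alpha)(x-r)=\overline{(\lambda-T)_+}-h^{\rm T}\nabla_\eta V+r(\hat\alpha-\alpha)+O_\prec(m^{-3/4}).\tag{9}$$

*The FDR.* Suppose that $\hat\alpha-\alpha$ is a linear term up to $O_\prec(m^{-3/4})$. By (6), (7) and (9),
$$\Pi_\vartheta(\delta)-\Pi_{\hat\vartheta}(\delta)=-h^{\rm T}\nabla_\eta V/r+(\text{quadratic term})+O_\prec(m^{-5/4}).$$
For the randomized rule, $E\Pi_{\hat\vartheta}=E\hat\alpha+O(m^{-k})$ for every $k$. Hence
$$m\{\mathrm{FDR}(\delta)-E\hat\alpha\}\ \text{ is stable},\tag{10}$$
and its limit depends on $\hat\alpha$ only through the linear term. Omitting the randomization changes FDR by $O(1/m)$.

*The excess.* Suppose that $L'(r)=0$. We have
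$$\partial_xL_m=-V_m(\eta,1)/(1-x)^2+w'V_m+w\,\partial_xV_m .$$
So, in the range of (6),
$$\partial_xL_m(\eta,x)=\kappa(x-r)+(\eta-\vartheta)^{\rm T}\nabla_\eta\partial_xL-\bar Y+O_\prec(m^{-3/4}).\tag{11}$$

Now let $\vartheta\in\mathcal R_1$. By (1) and lemma 2(b), the gradients of $V$ and $\partial_xV$ in their first argument are $-c_{(\lambda-T)_+}$ and $-c_{I(T\le\lambda)}/g$. Differentiating the identities $\partial_xL\{\vartheta,\vartheta,r(\vartheta)\}=0$ and $V\{\vartheta,\vartheta,r(\vartheta)\}=\alpha r(\vartheta)$ gives
$$\nabla_\eta\partial_xL=c_Y-\kappa\nabla r=\beta,\qquad \nabla_\eta V=c_{(\lambda-T)_+}-(\lambda-\alpha)\nabla r .$$
Therefore $\beta-\kappa\nabla_\eta V/(\lambda-\alpha)=c_A$, and (9) becomes
$$\zeta:=\kappa(x-r)+\beta^{\rm T}h-\bar Y=\frac{\kappa(\hat\alpha-\alpha)}{Q'(r)}-\bar A+c_A^{\rm T}h+O_\prec(m^{-3/4}).\tag{12}$$
By lemma 5(a) and the first assertion of lemma 4, the minimizers of $L_m(\vartheta,\cdot)$ and $L_m(\hat\vartheta,\cdot)$ are within $O_\prec(m^{-1/2})$ of $r$. Integrating (11) and using (5) and (8), we obtain, up to $O_\prec(m^{-5/4})$,
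$$\mathcal E_{\hat\vartheta}(\delta)=\frac{\zeta^2}{2\kappa},\qquad \mathcal E_\vartheta(\delta)=\frac{(\zeta-\beta^{\rm T}h)^2}{2\kappa}+\frac w2h^{\rm T}\Gamma h.\tag{13}$$
In particular, suppose that the parameter is $\hat\vartheta$ and that $\zeta=\overline{Z^\perp}+O_\prec(m^{-3/4})$. Since $\langle Z^\perp,S\rangle=0$,
$$mE\,\mathcal E_\vartheta(\delta)\to C_1+\sigma^2_\perp(Z)/(2\kappa).\tag{14}$$

### A.2. Proof of theorem 1

*Part (a).* By (5), a valid rule has $\mathrm{FNR}\ge E\min L_m-\mu\alpha$ for every $\mu\geq0$. Lemma 5 and duality give $\liminf\mathrm{FNR}^*_m\ge F$. In Appendix A.3 we show directly that $\hat\delta$ is valid and that $\limsup\mathrm{FNR}(\hat\delta)\le F$. This gives the other inequality.

*Part (b).* The stated rule has $\mathrm{FDR}=\alpha-m^{-2}+O(m^{-3})$. For it, (12) gives $\zeta\prec m^{-3/4}$, so $E\,\mathcal E_\vartheta=o(1/m)$. Comparison with the lower bound in part (a) proves the claim. It also shows that $\mathrm{FNR}^*_m=E\min L_m-\mu\alpha+o(1/m)$. Thus on $\mathcal R_1$, uniformly over all rules,
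$$\mathrm{Reg}_m(\delta,\vartheta)=E\,\mathcal E_\vartheta(\delta)+\mu\{\alpha-\mathrm{FDR}(\delta)\}+o(1/m).\tag{15}$$

*Part (c).* Here $\min L=F+\mu\alpha$. By (6), or directly at an end point,
$$L_m(\vartheta,r_j)=\min L+\overline{W^{(j)}}+O_\prec(m^{-3/4}).$$
Replace $\mu$ by $\mu'=\mu-y/\{(\alpha_2-\alpha_1)\sqrt m\}$, with $y$ bounded. Near an interior $r_j$, the derivative of the perturbed $L_m$ is $L'+O_\prec(m^{-1/2})$. Its local minimum is therefore within $O_\prec(1/m)$ of its value at $r_j$. End points, and fractions away from $r_1$ and $r_2$, are covered by lemma 5.

For an arbitrary rule let $J=I\{2x>r_1(\hat\vartheta)+r_2(\hat\vartheta)\}$, with $J=0$ if $\hat\vartheta\notin\mathcal R_2$. Note that $\alpha_{1+J}-\alpha=(\alpha_2-\alpha_1)(J-p)$. It follows that, uniformly over rules,
$$\Lambda_\vartheta+(\mu'-\mu)(\Pi_\vartheta-\alpha)\ge\min L+\overline{W^{(1)}}+J\bar W-y(J-p)/\sqrt m-O_\prec(m^{-3/4}).$$
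For large $m$ we have $\mu'>0$, so for a valid rule the left-hand side has mean at most $\mathrm{FNR}+\mu\alpha$. Hence
$$\sqrt m(\mathrm{FNR}-F)\ge E\{J(\sqrt m\bar W-y)\}+yp-o(1).\tag{16}$$
For any localized $Z$ and $y=\sigma(Z)z_p$, lemma 2(a) gives
$$E\min(0,\sqrt m\bar Z-y)+yp\to-\sigma(Z)\phi(z_p).\tag{17}$$
Taking $Z=W$ proves the lower bound.

For the upper bound let $\delta^{(j)}$ reject the $\lfloor mr_j(\hat\vartheta)\rfloor$ hypotheses with smallest $\mathrm{LIS}_i(\hat\vartheta)$. By (5), (6) and (8), or directly at an end point, we have up to $O_\prec(m^{-3/4})$
$$\Pi_\vartheta(\delta^{(j)})=\alpha_j+(\text{linear term}),\qquad \Lambda_\vartheta(\delta^{(j)})=\min L+\overline{W^{(j)}}.\tag{18}$$
Any rule that uses $\delta^{(2)}$ when an indicator $J$ equals 1, and $\delta^{(1)}$ otherwise, therefore satisfies
$$\sqrt m(\mathrm{FNR}-F)=E(J\sqrt m\bar W)+\mu\sqrt m(\alpha-\mathrm{FDR})+o(1).\tag{19}$$
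Let $W_m$ be the centred average of the $W_\vartheta\{\mathrm{LIS}_i(\vartheta)\}$, and take $J=I(\sqrt mW_m+sN\le y)$. By continuity, $y$ can be chosen so that FDR equals $\alpha$. Then $EJ\to p$, so $y\to\{\sigma^2(W)+s^2\}^{1/2}z_p$. Thus (19) tends to $-\sigma^2(W)\{\sigma^2(W)+s^2\}^{-1/2}\phi(z_p)$. Now let $s\to0$. □

### A.3. Proof of theorem 2

First fix $s$. The function $G_\eta(t)$ is smooth in $(\eta,t)$, and $\varsigma$ is smooth by lemma 2(b). Differentiating $E_\eta G_\eta\{T(\eta)\}=0$ shows that $\nabla_\eta G_\eta\{T(\eta)\}$ has mean $-c_G$ at $\eta=\vartheta$. Taylor's formula and lemma 3 give
$$\hat G=\xi_m/\sqrt m+(\text{quadratic term})+O_\prec(m^{-3/2}),\tag{20}$$
where
$$\xi_m=m^{-1/2}\Big[\sum_iG_\vartheta\{\mathrm{LIS}_i(\vartheta)\}-c_G^{\rm T}\mathcal I^{-1}\nabla l_m(\vartheta)\Big]=\sqrt m\,\overline{G^\perp}+O_\prec(m^{-1/2}).$$
The score has mean 0. By lemma 1, $EG_\vartheta\{\mathrm{LIS}_i(\vartheta)\}$ is $O(\rho^{\min(i,m-i)})$, and it is stable when $i$ or $m-i$ is fixed. Thus $\sqrt mE\xi_m$ is stable.

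*The rule $\delta^{\rm c}$ on $\mathcal R_1$.* Let $\tau\prec1/m$ be a bounded statistic. The linear term in the level of $\delta(\alpha+\tau)$ does not involve $\tau$. By (10) and (20),
$$m[\mathrm{FDR}\{\delta(\alpha+\tau)\}-\alpha-E\tau]$$
is stable, with a limit $b(\vartheta)$ that does not depend on $\tau$. Taking $\tau=0$ shows that $m\,\mathrm{bias}_m\to b$ locally uniformly. Hence $mE\,\mathrm{bias}_m(\hat\vartheta)\to b(\vartheta)$, and
$$\mathrm{FDR}(\delta^{\rm c})=\alpha-s/m+o(1/m).\tag{21}$$
For this rule, (12) and (20) give $\zeta=\overline{(G-A)^\perp}+O_\prec(m^{-3/4})$. By (14) and (15),
$$m\,\mathrm{Reg}_m(\delta^{\rm c},\vartheta)\to C_1+\sigma_\perp^2(G-A)/(2\kappa)+\mu s.\tag{22}$$

*The rule $\delta^{\rm c}$ on $\mathcal R_2$.* We first show that
$$\sqrt m\{P(\xi_m+sN\le\varsigma z_p)-p\}\ \text{ is stable}.\tag{23}$$
Let $k_j$ be the cumulants of $\xi_m$. By lemmas 1 and 2, $\sqrt mk_1$ and $\sqrt mk_3$ are stable, and $k_2=\sigma^2_\perp(G)+O(m^{-1+\varepsilon})$. Replace the summands of $\sqrt m\xi_m$ by the $O(\log^2m)$-dependent approximations of Appendix B.2, truncated at $m^\varepsilon$. This changes $\xi_m$ by less than any power of $1/m$ in every $L^p$.

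We use the following bound from Féray *et al.* (2016), chapter 9. If $m$ variables bounded by $a$ have a dependency graph of maximal degree $D$, then the $j$th cumulant of their sum is at most $2^{j-1}j^{j-2}m(D+1)^{j-1}a^j$ in modulus. For small $\varepsilon$ and $|t|\le m^\varepsilon$, the cumulant series of $\log E\exp({\rm i}t\xi_m)$ therefore converges, and its terms of order 4 and higher sum to $O(m^{-1+9\varepsilon})$. For larger $|t|$, the factor $\exp(-s^2t^2/2)$ contributed by $sN$ is negligible. Fourier inversion gives
$$P(\xi_m+sN\le\varsigma z_p)=p-\phi(z_p)\Big\{\frac{k_1}\varsigma+\frac{k_3(z_p^2-1)}{6\varsigma^3}\Big\}+o(m^{-1/2}),$$
which proves (23).

Now let $\tau$ be a statistic such that $\sqrt m\tau$ is bounded with overwhelming probability and tends in probability to $\tau_0(\vartheta)$. Given the data, $\delta(\alpha+\tau)$ chooses $\delta^{(2)}$ with probability $\Phi(U/s)$. By (20),
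$$U=\varsigma z_p-\xi_m+\frac{\mathcal P}{\sqrt m}+\frac{\varsigma\tau}{(\alpha_2-\alpha_1)\phi(z_p)}+O_\prec(m^{-1}),$$
where $\mathcal P$ is a polynomial in linear terms scaled by $\sqrt m$ and does not involve $\tau$.

Expand $\Phi$ about $(\varsigma z_p-\xi_m)/s$ and use (18). The leading term of FDR is $\alpha_1+(\alpha_2-\alpha_1)P(\xi_m+sN\le\varsigma z_p)$. The terms of order $m^{-1/2}$ not involving $\tau$ are means of continuous, polynomially bounded functions of $\xi_m$ and of scaled linear terms. They have stable coefficients by lemma 2(a). Finally,
$$E[s^{-1}\phi\{(\varsigma z_p-\xi_m)/s\}]\to\phi(z_p)/\varsigma,$$
so $\tau$ contributes $\{\tau_0+o(1)\}/\sqrt m$. Together with (23), this gives
$$\sqrt m[\mathrm{FDR}\{\delta(\alpha+\tau)\}-\alpha]\to b(\vartheta)+\tau_0(\vartheta),$$
with $b$ continuous and not depending on $\tau$. Apply this first to $\tau=0$ and then to $\tau=-\mathrm{bias}_m(\hat\vartheta)-s/\sqrt m$. We obtain
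$$\mathrm{FDR}(\delta^{\rm c})=\alpha-s/\sqrt m+o(m^{-1/2}).\tag{24}$$
By (19), joint asymptotic normality and theorem 1(c),
$$\sqrt m\,\mathrm{Reg}_m(\delta^{\rm c},\vartheta)\to\{\sigma(W)-\langle W^\perp,G^\perp\rangle/\varsigma\}\phi(z_p)+\mu s.\tag{25}$$

*Small $s$.* As $s\to0$, the centred variables $G-A$ and $G-W$ tend to 0 in $L^2$ and remain uniformly localized. So $\sigma(G-A)$ and $\sigma(G-W)$ tend to 0 uniformly on compact sets. The Cauchy–Schwarz inequality gives
$$|\langle W^\perp,G^\perp\rangle/\varsigma-\sigma_\perp(W)|\le2\sigma(G-W)+s .$$
Thus the limits in (22) and (25) tend to $C_1$ and $C_2$, uniformly on compact sets.

*The rule $\delta^{\rm g}$.* The value $F_s$ is that of a strictly feasible finite linear programme with continuous coefficients, so it is continuous on $\Theta$. Lemmas 1–3 give, uniformly on $\Theta$,
$$\mathrm{FDR}(\delta^{\rm g})\le\alpha-s+o(1),\qquad \mathrm{FNR}(\delta^{\rm g})\le F_s+o(1).$$
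Also $F\le F_s$, and $F_s\to F$ pointwise as $s\to0$. To see this, take any feasible $\nu$, mix it with a small mass at 0, and round interior points to interior grid points. The functions $Q$ and $\tilde Q$ are bounded, and continuous on $(0,1)$.

*The combined rule.* Let $D=\operatorname{dist}(\vartheta,K)$. There are three cases.

(i) If $D\le m^{-1/4}$, then $E\chi(\hat\vartheta)=O(m^{-3/2})$. So (21), (22), (24) and (25) hold for $\delta^{K,s}$.

(ii) If $m^{-1/4}<D\le2d_K$, then $\chi(\hat\vartheta)=\chi(\vartheta)\{1+o(1)\}$ with overwhelming probability. Hence
$$\mathrm{FDR}(\delta^{K,s})=\mathrm{FDR}(\delta^{\rm c})+\chi(\vartheta)\{\mathrm{FDR}(\delta^{\rm g})-\mathrm{FDR}(\delta^{\rm c})+o(1)\}+O(m^{-2}).$$
The expression in braces is at most $-s+o(1)$, and (21) or (24) applies to the first term.

(iii) If $D>2d_K$, then $\delta^{\rm g}$ is used with overwhelming probability.

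Therefore $\delta^{K,s}$ is valid on all of $\Theta$ for large $m$. Since $\chi$ is uniformly continuous, we also have $\mathrm{FNR}(\delta^{K,s})\le F_s+o(1)$ uniformly on $\Theta$.

*Choice of the sequences.* Take increasing compact sets $K_k$ whose interiors cover $\mathcal R_1\cup\mathcal R_2$. Choose $s_k\le1/k$ so that the limits in (22) and (25) are within $1/k$ of $C_1$ and $C_2$ on $K_k$. Choose increasing $m_k$ so that, for all $m\ge m_k$, the rule $\delta^{K_k,s_k}$ is valid on $\Theta$, has FNR at most $F_{s_k}+1/k$ on $\Theta$, and has normalized regret within $1/k$ of its limit on $K_k$.

Parts (a) and (c) follow, as does $\limsup\mathrm{FNR}(\hat\delta)\le F$. The lower bound proved for theorem 1(a) then gives part (b). □

### A.4. Proof of theorem 3

*The case $j=2$.* Use (16) with $y=\sigma_\perp(W)z_p$, and write
$$\sqrt m\bar W=\sqrt m\,\overline{W^\perp}+m^{-1/2}c_W^{\rm T}\mathcal I^{-1}\nabla l_m(\vartheta)+O_\prec(m^{-1/2}).$$
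Since $J$ does not depend on $\vartheta$, we have $E_\vartheta(J\nabla l_m)=\nabla E_\vartheta J$. The vector $c_W$ is smooth, because it is a combination of derivatives of $M$ and of $E_\vartheta T(\eta)$. After integration against $q$, the score term contributes
$$-m^{-1/2}\int\operatorname{div}(q\,\mathcal I^{-1}c_W)\,E_\vartheta J\,{\rm d}\vartheta=O(m^{-1/2}).$$
Now apply (17) with $Z=W^\perp$, and use theorem 1(c).

*The case $j=1$.* Let $\mathbb E$ denote expectation when $\vartheta$ has density $q$. By (15) it suffices to show that $\liminf m\mathbb E\,\mathcal E_\vartheta(\delta_m)\ge\int C_1q$. Passing to a subsequence, we may assume that $\mathbb E\,\mathcal E_\vartheta(\delta_m)=O(1/m)$. We compare $\delta_m$ with the LIS procedure $\delta^0$, for which $\zeta=-\overline{A^\perp}+O_\prec(m^{-3/4})$.

First we show that the two rules are close. Suppose that a rule $\delta$ has $\mathcal E_\vartheta(\delta)\le m^{-1/2}$. Then $e_\vartheta(\delta)\le m^{-1/2}$, and $x-r\prec m^{-1/4}$ by lemmas 2(c) and 5. Hence, at the parameter $\vartheta$,
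$$m^{-1}\sum_i|\mathrm{LIS}_i-\lambda|\,|\delta_i-I(\mathrm{LIS}_i\le\lambda)|=e_\vartheta(\delta)+V_m(\vartheta,x)-\lambda x+M_m(\vartheta,\lambda)\prec m^{-1/2}.$$
By lemma 4, $\delta_i\ne I(\mathrm{LIS}_i\le\lambda)$ for only a fraction $O_\prec(m^{-1/4})$ of the indices. By Markov's inequality the supposition holds for both $\delta_m$ and $\delta^0$, except on an event of probability $O(m^{-1/2})$. So the fraction $d_m$ of indices at which they disagree satisfies
$$\mathbb Ed_m^2=O(m^{-1/2+\varepsilon}).\tag{26}$$

Next let $\mathcal F$ be generated by the data and the randomization. Integration by parts in the posterior gives
$$\mathbb E\{\mathcal I^{-1}\nabla l_m(\vartheta)\mid\mathcal F\}=-\mathbb E\{\operatorname{div}(q\mathcal I^{-1})/q\mid\mathcal F\},$$
which is bounded in $L^2$. By lemma 3,
$$\|\mathbb E(h\mid\mathcal F)\|_2=O(m^{-1+\varepsilon}).\tag{27}$$

Finally put $\Delta(\eta)=\Lambda_\eta(\delta_m)-\Lambda_\eta(\delta^0)$, and let $K'\subset\mathcal R_1$ be a compact neighbourhood of the support of $q$. For a small constant $c>0$, let $\Omega\in\mathcal F$ be the event on which

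(i) $\hat\vartheta\in K'$,

(ii) $\delta^0$ rejects a fraction in $[c,1-c]$, and

(iii) the first two derivatives of every $\mathrm{LIS}_i$ are bounded by $m^\varepsilon$ on $K'$.

This event has overwhelming probability. For numbers bounded by $a$, the means over index sets $B$ and $B'$ differ by at most $2a|B\triangle B'|/|B'|$. So on $\Omega$ the first two derivatives of $\Delta$ are bounded on $K'$ by $Cm^\varepsilon d_m$. Expand $\Delta(\vartheta)$ about $\hat\vartheta$ and condition the linear term on $\mathcal F$. By (26), (27) and $h\prec m^{-1/2}$,
$$\mathbb E\Delta(\vartheta)=\mathbb E\{I_\Omega\Delta(\hat\vartheta)\}+o(1/m)\ge-\mathbb E\{I_\Omega\,\mathcal E_{\hat\vartheta}(\delta^0)\}+o(1/m).$$
Since $\mathcal E_\vartheta(\delta_m)=\mathcal E_\vartheta(\delta^0)+\Delta(\vartheta)$, equations (13) and (14) give
$$\liminf m\mathbb E\,\mathcal E_\vartheta(\delta_m)\ge\int\Big\{C_1+\frac{\sigma^2_\perp(A)}{2\kappa}-\frac{\sigma^2_\perp(A)}{2\kappa}\Big\}q=\int C_1q .$$

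For the minimax statement, concentrate $q$ inside $K$ near a maximizer of the continuous function $C_j$. The matching upper bound is theorem 2. □

### A.5. Proof of theorem 4

Fix $\vartheta$. The claim about FDR follows from (10) with $\hat\alpha=\alpha$. For FNR, take the constant multiplier $\mu=-\tilde Q'(r)/Q'(r)$, so that $L'(r)=0$. Equation (11) at $\eta=\vartheta$ holds whatever the sign of $\kappa=L''(r)$. For both procedures it gives
$$\Lambda_\vartheta-L_m(\vartheta,r)=\tfrac12\kappa(x-r)^2-\bar Y(x-r)+we_\vartheta+O_\prec(m^{-5/4}).$$
By (8) and (9), the right-hand side is a quadratic term up to $O_\prec(m^{-5/4})$. So its mean is $O(1/m)$, which proves part (a).

For part (b), equation (12) gives $\zeta=-\bar A$ for OR and $\zeta=-\overline{A^\perp}$ for LIS, up to $O_\prec(m^{-3/4})$. A shift of order $1/m$ in the level is absorbed in this remainder. Now apply (13)–(15).

For part (c), both FNRs tend to $\tilde Q(r)=L(r)-\mu\alpha$, where $\mu$ is now the multiplier of $\mathcal R_2$. This exceeds $F=\min L-\mu\alpha$ because $r\notin\{r_1,r_2\}$. □

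## Appendix B: Proofs of other results

Lemmas 1–3 are versions of standard facts about HMMs (Leroux, 1992; Bickel *et al.*, 1998; Le Gland and Mevel, 2000). Lemma 4 is a representation of the type introduced by Bahadur (1966). We prove them in the uniform form that is needed here.

### B.1. Proof of lemma 1

Let $\omega=\log(\pi_0/\pi_1)$. The log-odds $b_i^-$ of $\theta_i=0$ given the earlier observations start at $\omega$ and satisfy
$$b^-_{i+1}=\psi\{b_i^-+u_\eta(X_i)\},\qquad \psi(z)=\log\frac{a_{00}{\rm e}^z+a_{10}}{a_{01}{\rm e}^z+a_{11}}.$$
A stationary two-state chain is reversible, so the log-odds $b_i^+$ given the later observations obey the same recursion backwards. By Bayes's formula,
$$\operatorname{logit}\mathrm{LIS}_i=u_\eta(X_i)+B_i,\qquad B_i=b_i^-+b_i^+-\omega.\tag{28}$$

For $\eta$ in a compact set, $\psi$ and all its derivatives in $(z,\eta)$ are bounded. Moreover $|\psi'|\le\rho<1$, because $\psi'$ is the difference of two logistic functions with bounded shifts. So $b_i^-$ is bounded and forgets its starting value at rate $\rho$.

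An $\eta$-derivative of order $k\ge1$ satisfies $\partial^kb_{i+1}^-=\psi'\,\partial^kb^-_i+R_i$. Here $R_i$ is a polynomial in lower derivatives of $b_i^-$ and derivatives of $u_\eta(X_i)$, with coefficients that are bounded Lipschitz functions of $b_i^-+u_\eta(X_i)$. Induction on $k$, with Hölder's inequality and assumption 1, bounds $\|\sup_\eta|\partial^kb_i^-|\|_p$. Applied to the difference of two solutions started at least $n$ steps earlier, the same induction gives the bound $C\rho^n$. Letting the starting time tend to $-\infty$ defines the stationary versions.

Both $T(\eta)$ and the predictive log-density are functions of $b^\pm$, $\omega$ and the $\log f_{j,\eta}(X_0)$, with bounded derivatives of every positive order. The lemma follows. □

### B.2. Proof of lemma 2

Generate the chain by $\theta_i=I(\epsilon_i\le a_{\theta_{i-1},1})$ with independent uniform $\epsilon_i$, and generate $X_i$ from $\theta_i$ and a second uniform variable. For site $i$, restart the chain at time $i-2n$ from its stationary law, using a third uniform variable attached to that time. At each step the two chains merge with probability bounded away from 0. Evaluating $Z_i^{[n]}$ on the restarted chain therefore gives a $3n$-dependent sequence within $C\rho^n$ of $Z_i$ in $L^p$.

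A $k$-dependent sum splits into $k+1$ sums of independent variables. Apply the Marcinkiewicz–Zygmund inequality to the differences of successive approximations. This gives
$$\|\sqrt m\bar Z\|_p\le C\sum_n\sqrt{n+1}\,\rho^n,$$
and the tail of this series bounds the error of the $n$th approximation. The central limit theorem for finitely dependent arrays now gives asymptotic normality. Cumulants vanish when the variables split into two independent groups, which gives the exponential decay. This proves part (a).

A $k$th $\vartheta$-derivative of the density of $2n+1$ consecutive observations, divided by that density, has $L^2$-norm $O(n^k)$. So the series $\sum_nE_\vartheta(Z^{[n+1]}-Z^{[n]})$ may be differentiated in $\vartheta$ term by term, any number of times. The same applies to each $z$-derivative of $Z(z)$, which proves the smoothness of means.

Next, $\nabla_\vartheta E_\vartheta Z^{[n]}$ equals the covariance of $\nabla l_m$ with the average of those shifts of $Z^{[n]}$ that depend only on $X_1,\dots,X_m$. Letting $m\to\infty$ and then $n\to\infty$ gives $c_Z$.

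The covariance at lag $i$ is $O(\rho^{|i|})$, and each of its derivatives in $(\vartheta,z)$ grows at most polynomially in $i$. By the interpolation inequalities for derivatives, all these derivatives also decay exponentially. This proves part (b).

For part (c), use part (a) with large $p$ and a union bound on a grid of mesh $1/m$. The largest of the $m$ Lipschitz constants is $O_\prec(1)$. By lemma 1, replacing $T_i$ by $\mathrm{LIS}_i$ changes the averages by $O_\prec(1/m)$. □

### B.3. Proof of lemma 3

By lemmas 1 and 2, $l_m(\eta)/m$ and its derivatives are uniformly within $O_\prec(m^{-1/2})$ of $E_\vartheta\log p_\eta(X_0\mid X_{-1},\dots)$ and its derivatives. By Jensen's inequality this limit is maximal at $\eta=\vartheta$, where its Hessian is $-\mathcal I$.

If $\eta\in\Theta$ is also a maximizer, the two predictive densities agree almost surely. The two conditional laws of $X_0,\dots,X_n$ given the past then agree for every $n$. Consider the last $k$ co-ordinates and let $n\to\infty$. This shows that the stationary laws agree, so $\eta=\vartheta$. Continuity and compactness give the first assertion.

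In the interior, $\nabla l_m(\hat\vartheta)=0$ and the non-singular Hessian give $h\prec m^{-1/2}$. A second-order Taylor expansion of the same equation gives the stated representation. Finally, $E\nabla l_m(\vartheta)=0$. □

### B.4. Proof of lemma 4

Regularity implies that the density of $T(\eta)$ is uniformly bounded near $\lambda$. So $I(T\le t)$ and $I(T^{[n]}\le t)$ differ with probability at most
$$P(|T-t|\le\rho^{n/2})+P(|T-T^{[n]}|>\rho^{n/2})=O(\rho^{n/2}),$$
which proves localization.

Let $z=(\eta,t)$ range over a fixed neighbourhood of $(\vartheta,\lambda)$. Let $Z(z)$ be $I\{T(\eta)\le t\}$ multiplied by 1, $T(\eta)$, $\nabla T(\eta)$ or $\nabla^2T(\eta)$. We claim that, simultaneously for all $z$ and $z'$,
$$\bar Z(z)\prec m^{-1/2},\qquad \bar Z(z)-\bar Z(z')\prec m^{-1/2}|z-z'|^{1/2}+m^{-1}.\tag{29}$$

Consider first a fixed pair. The derivatives of $T$ are $O_\prec(1)$ and the density is bounded, so $Z(z)-Z(z')$ has second moment $O\{m^\varepsilon(|z-z'|+1/m)\}$. Use the approximations of Appendix B.2 with $n=\lceil\log^2m\rceil$ and apply Rosenthal's inequality to each independent subsum. The $L^p$-norm of the increment is then at most
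$$Cm^\varepsilon\{(|z-z'|/m)^{1/2}+m^{-1+1/p}\}.$$
Since $p$ is arbitrary, (29) holds on a grid of mesh $1/m$. With overwhelming probability, moving from a grid point $(\eta,t)$ within its cell changes only those indicators for which $|T_i(\eta)-t|\le m^{\varepsilon-1}$. The bound on the grid, with multiplier 1, shows that their number is $O_\prec(m^\varepsilon)$. This proves (29).

By lemma 1, outside $O(\log^2m)$ boundary sites, $\mathrm{LIS}_i$ and its derivatives are within $O_\prec(m^{-2})$ of their stationary versions. So (29) also holds for averages formed from the $\mathrm{LIS}_i$, and these differ from the stationary averages by $O_\prec(1/m)$. The assertion about indices near $\lambda$ follows. It also follows that only $O_\prec(1)$ values are tied at any $t$.

Let $t_m=\partial_xV_m(\eta,x)$ and $t=\partial_xV(\vartheta,\eta,x)$ be the sample and population quantiles. Since $g>0$, (29) gives $t_m-t\prec m^{-1/2}$. In the range of (6), and up to $O_\prec(m^{-3/4})$, it gives
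$$x=\partial_tM(\vartheta,\eta,t_m)+\overline{I(T\le\lambda)},$$
$$V_m=t_mx-M(\vartheta,\eta,t_m)-\overline{(\lambda-T)_+},\qquad D_m=-\nabla_\eta M(\vartheta,\eta,t_m)+\overline{\nabla T\,I(T\le\lambda)} .$$
Expand about $t$, where $\partial_tM=x$ and $\nabla_\eta M=-\nabla_\eta V$. This proves (6).

Equation (7) is Taylor's formula about $\hat\vartheta$, summed over the rejected indices. The average of the Hessians is replaced by its limit by using (29) and the fact that $E[\nabla^2T(\eta)I\{T(\eta)\le t\}]$ is Hölder continuous of order $\frac12$.

Finally, $V_m(\cdot,x)$ is a minimum of finitely many smooth functions. Hence, by (6),
$$V_m(\hat\vartheta,x)-V_m(\vartheta,x)=\int_0^1h^{\rm T}D_m(\vartheta+vh,x)\,{\rm d}v=h^{\rm T}D_m(\hat\vartheta,x)-\tfrac12h^{\rm T}\nabla^2_\eta V\,h+O_\prec(m^{-5/4}).$$
Since $x\Pi_{\hat\vartheta}(\delta)=V_m(\hat\vartheta,x)$, adding (7) gives (8). □

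### B.5. Proofs of proposition 1 and lemma 5

Let $v_0=E(T^{-2})$ and $v_1=E\{(1-T)^{-2}\}$, which may be infinite. For $0<x<1$, Jensen's inequality gives $Q(x)\ge(x/v_0)^{1/2}$, and clearly $\tilde Q(x)\ge\tilde Q(0)-x$. Together with the symmetric bounds at 1, this yields
$$L(x)\ge L(0)-x+\mu(x/v_0)^{1/2},\qquad L(x)\ge L(1)-\mu(1-x)+\{(1-x)/v_1\}^{1/2}.\tag{30}$$
The same inequalities hold for $L_m$, with sample means in place of $v_0$ and $v_1$. At a non-degenerate end point, (28) shows that $v_0$ and $v_1$ are locally bounded. By lemma 2(a), so are the sample means, with overwhelming probability.

On $\{0\}\cup[\varepsilon,1-\varepsilon]\cup\{1\}$, the function $L$ is jointly continuous in $(\vartheta,\mu,x)$, and $L_m-L\prec m^{-1/2}$. Inequalities (30) control the two remaining intervals. This proves lemma 5. It also shows that, under small changes of $(\vartheta,\mu)$, all minimizers remain near the original ones, and a non-degenerate end point remains the unique minimizer on a fixed neighbourhood.

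In either regime, the point mass at $r$, or the law with masses $1-p$ and $p$ at $r_1$ and $r_2$, is the unique solution of (2). So the regimes are disjoint and the minimizers are determined. The multiplier is then determined by $L'(r)=0$ or by $L(r_1)=L(r_2)$.

Near a point of $\mathcal R_1$, solve $Q(r)=\alpha$ by the implicit function theorem and put $\mu=-\tilde Q'(r)/Q'(r)$. Near a point of $\mathcal R_2$, the two local minimizers and their values are smooth in $(\vartheta,\mu)$. The difference of the values has $\mu$-derivative $\alpha_2-\alpha_1>0$, so it vanishes along a smooth function $\mu(\vartheta)$. In both cases the defining conditions persist. □

### B.6. Proof of proposition 2

Let $E_0$ denote conditional expectation given $(X_i)_{i\ne0}$. The corresponding conditional density of $X_0$ is the mixture of $f_0$ and $f_1$ with log-odds $B_0(\vartheta)$.

*Part (a).* By (28), $E_0\{t-T(\eta)\}_+$ is an integral over the interval $\{y:u_\eta(y)\le\operatorname{logit}t-B_0(\eta)\}$. By assumptions 1 and 3, this integral is a smooth function of $\vartheta$, $\eta$, $t$ and the bounded variables $B_0(\vartheta)$ and $B_0(\eta)$. Its second derivative in $t$ is positive. Lemma 2(b) gives regularity. Differentiating the integral gives, at $(\vartheta,\vartheta,\lambda)$,
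$$\nabla_\eta\partial_tM=-gE(\nabla T\mid T=\lambda),\qquad \nabla_\eta^2M=gE(\nabla T\,\nabla T^{\rm T}\mid T=\lambda)-E\{\nabla^2T\,I(T\le\lambda)\}.$$
By (1), $\nabla_\eta^2V=-\nabla^2_\eta M+(\nabla_\eta\partial_tM)(\nabla_\eta\partial_tM)^{\rm T}/g$. The formula for $\Gamma$ follows.

*Part (b).* Put $Z=A^\perp$ and suppose that $\sigma(Z)=0$. By localization, $\Sigma=\sum_i(Z_i-E_0Z_i)$ converges in $L^2$. If $\varphi$ is a bounded function of finitely many observations, then $\varphi-E_0\varphi$ is localized. By the Cauchy–Schwarz inequality,
$$E(\varphi\Sigma)=\langle\varphi-E_0\varphi,Z\rangle=0 .$$
So $\Sigma=0$. Write $Z_i(y)$ for $Z_i$ evaluated at $X_0=y$. Then, for almost all $(X_i)_{i\ne0}$,
$$\sum_i\{Z_i(y)-Z_i(y')\}=0\quad\text{for almost all }y,y'.\tag{31}$$

Now $Z_i$ is the sum of $(w/g)I(T_i\le\lambda)$, a Lipschitz function of $T_i$ and a linear function of $S_i$. The contraction in Appendix B.1 is uniform for $y$ in compact sets. Hence the last two parts contribute a continuous function of $y$ to (31).

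For $i\ne0$, changing $y$ changes $\operatorname{logit}T_i$ by at most $C\rho^{|i|}$. By the Borel–Cantelli lemma, only finitely many of the indicators depend on $y$. The indicator at $i=0$ jumps at the unique point $y^*$ where $T_0=\lambda$.

Almost surely no other $T_i$ equals $\lambda$ at $y^*$. Indeed, fix all observations except $X_0$ and $X_i$. By (28), the equations $T_0=T_i=\lambda$ express each of $u_\vartheta(X_0)$ and $u_\vartheta(X_i)$ as a strict contraction of the other. They therefore determine a single value of $X_i$, which has conditional probability 0.

Thus the sum in (31) has a jump of size $w/g$ at $y^*$. This is a contradiction.

*Part (c).* The derivative of $\operatorname{logit}T$ in $a_{01}$ is $\partial B_0/\partial a_{01}$. It is a function of $(X_i)_{i\ne0}$, whose law given $T=\lambda$ is equivalent to its unconditional law. Let $u_\vartheta(X_{-1})$ tend to $+\infty$ or to $-\infty$, with the other observations fixed. Then $\partial b_0^-/\partial a_{01}$ tends to $-1/(a_{00}a_{01})$ or to 0 respectively, whereas $b_0^+$ is unaffected. So $\partial B_0/\partial a_{01}$ is not almost surely constant. By part (a), $\Gamma$ is non-negative definite and non-zero, and hence $C_1>0$. □

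## References

Abraham, K., Castillo, I. and Gassiat, E. (2022) Multiple testing in nonparametric hidden Markov models: an empirical Bayes approach. *J. Mach. Learn. Res.*, **23**, no. 94, 1–57.

Bahadur, R. R. (1966) A note on quantiles in large samples. *Ann. Math. Statist.*, **37**, 577–580.

Benjamini, Y. and Hochberg, Y. (1995) Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Statist. Soc.* B, **57**, 289–300.

Beran, R. (1987) Prepivoting to reduce level error of confidence sets. *Biometrika*, **74**, 457–468.

Bickel, P. J., Ritov, Y. and Rydén, T. (1998) Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.*, **26**, 1614–1635.

Coey, D. and Hung, K. (2022) Empirical Bayes selection for value maximization. *Preprint arXiv:2210.03905*.

Erdős, L., Knowles, A. and Yau, H.-T. (2013) Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré*, **14**, 1837–1926.

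Féray, V., Méliot, P.-L. and Nikeghbali, A. (2016) *Mod-ϕ Convergence: Normality Zones and Precise Deviations*. Cham: Springer.

Genovese, C. and Wasserman, L. (2002) Operating characteristics and extensions of the false discovery rate procedure. *J. R. Statist. Soc.* B, **64**, 499–517.

Gill, R. D. and Levit, B. Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Heller, R. and Rosset, S. (2021) Optimal control of false discovery criteria in the two-group model. *J. R. Statist. Soc.* B, **83**, 133–155.

Hodges, J. L. and Lehmann, E. L. (1970) Deficiency. *Ann. Math. Statist.*, **41**, 783–801.

Le Gland, F. and Mevel, L. (2000) Exponential forgetting and geometric ergodicity in hidden Markov models. *Math. Control Signals Syst.*, **13**, 63–93.

Leroux, B. G. (1992) Maximum-likelihood estimation for hidden Markov models. *Stochast. Processes Appl.*, **40**, 127–143.

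Marandon, A., Rebafka, T., Roquain, E. and Sokolovska, N. (2022) False membership rate control in mixture models. *Preprint arXiv:2203.02597*.

Nie, Y. and Wu, Y. (2023) Large-scale multiple testing: fundamental limits of false discovery rate control and compound oracle. *Preprint arXiv:2302.06809*.

Perrot-Dockès, M., Blanchard, G., Neuvial, P. and Roquain, E. (2021) Post hoc false discovery proportion inference under a hidden Markov model. *Preprint arXiv:2105.00288*.

Sun, W. and Cai, T. T. (2009) Large-scale multiple testing under dependence. *J. R. Statist. Soc.* B, **71**, 393–424.

Zhao, Z. and Sun, W. (2023) False discovery rate control for structured multiple testing: asymmetric rules and conformal q-values. *Preprint arXiv:2311.15322*.
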